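# Provable blueprints for imperfect-recall abstractions: Spectral regret matching competes with every abstract strategy

Claude

*Autonomous unpublished manuscript*

**Leading abstraction-based poker programs compute a blueprint strategy in an abstraction that forgets earlier cards. Counterfactual regret minimization can fail in such an abstraction, and finding its best strategy is NP-hard. We show how to match that strategy, up to error ε, without finding it. The method applies to every abstraction of a finite two-player zero-sum game with perfect recall and bounded payoffs. In self-play, it yields a blueprint that loses at most ε, averaged over seats, to any opponent who plays within the abstraction. Given best responses, it comes within ε of the lowest full-game exploitability of any abstract strategy. With $R$ rounds and $K$ card classes per round, it takes time $K^{\lceil R/2\rceil}$, up to logarithms and factors polynomial in $1/\varepsilon$ and the size of the betting tree. Restoring perfect recall can take $K^R$. For explicitly given games and fixed $R\ge 2$, we compute in polynomial time a blueprint of $K^{R/2}$ bits, up to factors of the same kind. Under a standard conjecture on random XOR formulas, that exponent is optimal.**

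Large imperfect-information games are often made manageable by abstraction. Decision points are grouped into buckets, and all members of a bucket share one strategy. The most successful abstractions have imperfect recall: they describe the player's current cards in detail and discard what the player knew in earlier rounds (*1*). Libratus computed its blueprint strategy in such an abstraction (*2*), using a sampled form of counterfactual regret minimization (CFR) (*3*).

The usual guarantee of CFR does not survive this forgetting. Brown and Sandholm observe that the members of a bucket pull its strategy in different directions. They ease the conflict by pruning, for which they claim no convergence guarantee (*2*). The difficulty is not specific to CFR, because finding an optimal strategy under imperfect recall is NP-hard (*4*).

Existing guarantees therefore come with conditions. Some require the members of a bucket to have similar payoffs and chance distributions (*5*, *6*). Others refine the abstraction as they run (*7*), or carry a regression error that need not be small (*8*). Pretrained card embeddings have an approximate regret analysis (*9*). Methods that solve the imperfect-recall game itself (*10*, *11*) remain subject to its hardness. The general remedy is to restore perfect recall, which gives up the savings that motivated the abstraction.

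This paper starts from the fact that forgetting is only a way to save space. During a hand, the player still knows which buckets it has passed through. We can therefore seek a small blueprint that uses this knowledge and performs as well as every abstract strategy. For card abstractions with a fixed number of rounds and a fixed betting tree, we determine how fast an efficiently computed blueprint of this kind must grow with the number of buckets. The upper bounds are unconditional, and the matching lower bound rests on a complexity conjecture.

## Overview of the approach

There are three main results.

(i) *An algorithm.* Spectral regret matching has low regret against all strategies of an arbitrary abstraction. If the abstraction forgets once, its cost is linear in the size of the abstraction, up to logarithms and factors polynomial in the accuracy parameter and the size of the tree for one deal.

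(ii) *A smaller blueprint.* For explicitly given card games with a fixed number $R\ge2$ of rounds, the exponent of the blueprint's size can be made exactly $R/2$, even when $R$ is odd.

(iii) *A matching limit.* Under the random XOR conjecture, no polynomial-time method achieves a smaller exponent.

The next four sections describe the setting and these results. Proofs are in the supplementary material.

## Abstraction and width

All games are finite, have perfect recall, and have payoffs in $[-1,1]$. A *deal* fixes the outcomes of all chance events. The histories consistent with one deal form a tree, and $M$ is an upper bound on its number of nodes. In poker this is the betting tree, whose size does not depend on the number of hands.

An *abstraction* partitions a player's information sets into buckets whose members have the same actions. An *abstract strategy* is a behavioral strategy that is constant on each bucket. We assume nothing about how similar the members of a bucket are.

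Color each bucket red or blue. Each move by the player then has two *labels*. The label $\alpha$ lists the red (bucket, action) pairs on the player's path, up to and including that move. The label $\beta$ lists the blue pairs. The *width* $W$ of the coloring is the number of distinct red labels plus the number of distinct blue labels. Two cases are of particular interest.

An abstraction *forgets once* if it has a coloring in which every bucket determines the list of earlier pairs of its own color. An example is a player who has perfect recall until the last round and then starts afresh. Each nonempty label is determined by its last entry. So $W\le N+2$, where $N$ is the number of (bucket, action) pairs.

An *$R$-round card abstraction* applies to a game with a fixed public betting tree that is divided into $R$ rounds. At the start of each round, the player's card information is assigned to one of $K$ classes. A bucket consists of the betting history and the current class. Color the first $\lceil R/2\rceil$ rounds red and the rest blue. A label is determined by its last betting action, together with that action's position in the tree and the classes in rounds of its color. Hence $W\le 2MK^{\lceil R/2\rceil}$. Remembering all earlier classes can instead require $K^R$ entries per betting history.

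## Spectral regret matching: Building the blueprint

Regret against a fixed strategy is a weighted sum of local regrets. The weight of a move is the product of that strategy's probabilities along the player's path. If the abstraction has perfect recall, all members of a bucket get the same weight, so CFR can add their regrets together. Otherwise their weights differ, and adding their regrets loses essential information.

For an abstract strategy, however, the weight always has the form $f(\alpha)f(\beta)$. Place the local regrets in a matrix indexed by labels. Regret against any abstract strategy is then a quadratic form in that matrix. Maximizing the form over strategies is hard, but keeping the spectral norm small controls all strategies at once.

The algorithm maintains a sparse, rescaled regret matrix $S$. It scores each action by an entry of a high odd power of $S$, and plays actions in proportion to their positive scores. A random projection gives each label a short vector, so that a score is one inner product. This is what allows the strategy to distinguish pairs of labels without storing a table of pairs.

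Below, $u$ is the learner's expected payoff, and $\tilde O$ hides powers of $\log(WM/\varepsilon\delta)$.

**Theorem 1.** *Fix a player, any abstraction for that player, a coloring of width at most $W$, and $\varepsilon,\delta\in(0,1)$. Spectral regret matching produces strategies $\sigma_1,\dots,\sigma_T$, with $T=O(M^2\varepsilon^{-2}\log W)$, such that with probability at least $1-\delta$,*

$$\frac1T\sum_{t=1}^T u(\sigma_t,\tau_t)\ \ge\ \frac1T\sum_{t=1}^T u(\sigma,\tau_t)-\varepsilon\qquad\text{for every abstract strategy }\sigma .$$

*The opponent may choose any strategy $\tau_t$ after seeing $\sigma_t$ and before the deals of iteration $t$ are drawn. The algorithm samples $\tilde O(WM^2/\varepsilon^2)$ deals. It makes $\tilde O(WM^7/\varepsilon^6)$ arithmetic operations and lookups of labels, payoffs, and opponent probabilities. The $T$ strategies occupy $\tilde O(WM^4/\varepsilon^4)$ bits.*

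The blueprint $\bar\sigma$ draws $t$ uniformly at the start of a hand and follows $\sigma_t$. The *exploitability* of a strategy is the player's game value minus the payoff that the strategy guarantees in the full game.

**Corollary 1.** *Suppose the game is two-player and zero-sum.*

*(a) Let both players run the algorithm with a common bound $W$. With probability at least $1-2\delta$, an agent using the two blueprints loses at most $\varepsilon$ per hand in expectation, averaged over the two seats, to every opponent who uses abstract strategies.*

*(b) Let each $\tau_t$ be a full-game best response to $\sigma_t$. With probability at least $1-\delta$, the exploitability of $\bar\sigma$ is at most $\varepsilon$ above that of every mixture of abstract strategies.*

Part (a) is the guarantee that CFR provides in perfect-recall abstractions (*3*). Part (b) is the guarantee that CFR-BR provides in them (*12*). Its $T$ best responses are an additional cost.

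The closest earlier algorithms come from online matrix prediction (*13*) and online local learning (*14*, *15*). They also avoid NP-hardness by predicting outside the class with which they compete. Online local learning is essentially the case of one player making two choices, and its algorithms solve a convex program over semidefinite matrices after each example. Theorem 1 handles arbitrary decision trees, where early choices must be made before later cards are seen, in time nearly linear in $W$ for fixed $M$ and $\varepsilon$. The algorithm also draws on potential-based regret matching (*16*), the treatment of negative regret in CFR+ (*17*), smoothed matrix weights (*18*), and random projections for matrix updates (*19*).

## Smaller blueprints for an odd number of rounds

To discuss size in general, define a blueprint as a bit string that a fixed decoder turns into play. The decoder sees the string and the player's observations, classes, and actions in the current hand. It may randomize, but it has no other access to the game. For fixed $R$, it must run in time polynomial in $K$, $M$, and $1/\varepsilon$. The map from cards to classes is part of the abstraction and is not counted in the size.

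**Theorem 2.** *Fix $R\ge2$. Suppose a two-player zero-sum game is given explicitly, with an $R$-round card abstraction and $\varepsilon\in(0,1)$. In randomized time polynomial in the input size, $K$, $M$, and $1/\varepsilon$, one can compute a blueprint of*

$$K^{R/2}\cdot\mathrm{poly}(M,1/\varepsilon,\log K)$$

*bits. With probability at least $2/3$, its exploitability is at most $\varepsilon$ above that of every mixture of abstract strategies.*

For even $R$, this follows from Corollary 1(b). For odd $R$, we optimize over a convex relaxation of the abstract strategies and store a random sample of the solution's entries. The decoder reconstructs the rest by semidefinite programming, so it needs more working memory than the stored string.

Barak and Moitra used this kind of reconstruction for tensors with uniformly sampled entries (*20*). Here the game dictates the distribution of entries. We handle arbitrary distributions by adapting the decomposition of Abascal, Guruswami, and Kothari (*21*), with a diagonal reweighting like that in (*22*).

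## Limits on efficient methods

An $R$-XOR equation prescribes the product of $R$ variables that take values in $\{\pm1\}$. A random system has uniformly random variable tuples and independent uniform right-hand sides. We use the following assumption, of the kind introduced in (*23*, *24*). It is supported by lower bounds against the sum-of-squares hierarchy (*25*).

**Random XOR conjecture.** *Fix $R\ge3$, $\eta>0$, and $0<c<R/2-1$. Consider systems of $\lceil K^{R/2-c}\rceil$ equations in $K$ variables. No randomized polynomial-time algorithm, for all large $K$, both rejects a random system with probability at least $2/3$ and accepts, with probability at least $2/3$, each system in which a $1-\eta$ fraction of the equations can be satisfied.*

**Theorem 3.** *Assume the random XOR conjecture, and fix $R\ge3$, $c>0$, and $\varepsilon\in(0,1)$. No randomized polynomial-time algorithm, given an explicit two-player zero-sum game with an $R$-round card abstraction, outputs with probability at least $2/3$ a blueprint of $O(K^{R/2-c})$ bits whose exploitability is at most $\varepsilon$ above that of the best abstract strategy. This holds even for $M=O(2^R)$.*

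The proof follows the approach of Daniely, Linial, and Shalev-Shwartz to hardness of learning (*26*). It does not restrict how the blueprint is represented, so it also covers neural networks. For $R=2$, a counting argument shows unconditionally that $\Omega(K)$ bits are needed. Because running time bounds output length, the time exponent in Theorem 1 is optimal for even $R$, subject to the conjecture when $R\ge4$.

Allowing the blueprint to leave the abstraction is also necessary.

**Proposition 1.** *Fix $\varepsilon\in(0,1)$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time algorithm finds, with probability at least $2/3$, a mixture of abstract strategies whose exploitability is within $\varepsilon$ of the best such mixture. This holds even for abstractions that forget once, with $M$ depending only on $\varepsilon$.*

## Conclusions

An imperfect-recall abstraction can be given the same performance guarantees as a perfect-recall one, with no assumption on the quality of its buckets. For a fixed betting tree and accuracy, two rounds of card classes need a nearly linear blueprint. With $R$ rounds, the exponent $R/2$ is achievable and, under the random XOR conjecture, necessary.

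The polynomial factors in $M$ are too large to give useful numerical bounds for no-limit hold'em, and we report no experiments. For odd $R$, the best time exponent remains open between $R/2$ and $(R+1)/2$. Theorem 3 concerns stored blueprints and does not restrict agents that search the game during play.

## REFERENCES AND NOTES

1. K. Waugh *et al*., A practical use of imperfect recall. *SARA* (2009).
2. N. Brown, T. Sandholm, Superhuman AI for heads-up no-limit poker: Libratus beats top professionals. *Science* **359**, 418–424 (2018).
3. M. Zinkevich, M. Johanson, M. Bowling, C. Piccione, Regret minimization in games with incomplete information. *NIPS* (2007).
4. D. Koller, N. Megiddo, The complexity of two-person zero-sum games in extensive form. *Games Econ. Behav.* **4**, 528–552 (1992).
5. M. Lanctot *et al*., No-regret learning in extensive-form games with imperfect recall. arXiv:1205.0622.
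6. C. Kroer, T. Sandholm, Imperfect-recall abstractions with bounds in games. arXiv:1409.3302.
7. J. Čermák, V. Lisý, B. Bošanský, Automated construction of bounded-loss imperfect-recall abstractions in extensive-form games. arXiv:1803.05392.
8. K. Waugh, D. Morrill, J. A. Bagnell, M. Bowling, Solving games with functional regret estimation. arXiv:1411.7974.
9. No-regret strategy solving in imperfect-information games via pre-trained embedding. arXiv:2511.12083.
10. L. Carminati *et al*., Efficient representations for team and imperfect-recall equilibrium computation. arXiv:2605.01841.
11. R. Zheng, R. Sim, A. Varvitsiotis, Solving imperfect-recall games via sum-of-squares optimization. arXiv:2602.21722.
12. M. Johanson, N. Bard, N. Burch, M. Bowling, Finding optimal abstract strategies in extensive-form games. *AAAI* (2012).
13. E. Hazan, S. Kale, S. Shalev-Shwartz, Near-optimal algorithms for online matrix prediction. *COLT* (2012).
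14. P. Christiano, Online local learning via semidefinite programming. *STOC* (2014).
15. P. Awasthi, M. Charikar, K. A. Lai, A. Risteski, Label optimal regret bounds for online local learning. arXiv:1503.02193.
16. S. Hart, A. Mas-Colell, A general class of adaptive strategies. *J. Econ. Theory* **98**, 26–54 (2001).
17. O. Tammelin, Solving large imperfect information games using CFR+. arXiv:1407.5042.
18. R. Foygel, R. Salakhutdinov, O. Shamir, N. Srebro, Learning with the weighted trace-norm under arbitrary sampling distributions. *NIPS* (2011).
19. S. Arora, S. Kale, A combinatorial, primal-dual approach to semidefinite programs. *STOC* (2007).
20. B. Barak, A. Moitra, Noisy tensor completion via the sum-of-squares hierarchy. arXiv:1501.06521.
21. J. Abascal, V. Guruswami, P. K. Kothari, Strongly refuting all semi-random Boolean CSPs. arXiv:2009.08032.
22. J.-T. Hsieh, P. K. Kothari, S. Mohanty, A simple and sharper proof of the hypergraph Moore bound. *SODA* (2023).
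23. U. Feige, Relations between average case complexity and approximation complexity. *STOC* (2002).
24. M. Alekhnovich, More on average case vs approximation complexity. *FOCS* (2003).
25. P. K. Kothari, R. Mori, R. O'Donnell, D. Witmer, Sum of squares lower bounds for refuting any CSP. *STOC* (2017).
26. A. Daniely, N. Linial, S. Shalev-Shwartz, From average case complexity to improper learning complexity. *STOC* (2014).
27. D. Achlioptas, Database-friendly random projections. *J. Comput. Syst. Sci.* **66**, 671–687 (2003).
28. J. A. Tropp, *An Introduction to Matrix Concentration Inequalities* (2015), Theorem 4.1.1.
29. M. Grötschel, L. Lovász, A. Schrijver, *Geometric Algorithms and Combinatorial Optimization* (Springer, 1988).
30. S. Shalev-Shwartz, S. Ben-David, *Understanding Machine Learning* (Cambridge Univ. Press, 2014), Lemmas 26.2 and 26.9.
31. R. Raz, A parallel repetition theorem. *SIAM J. Comput.* **27**, 763–803 (1998), combined with the PCP theorem of S. Arora *et al*., *J. ACM* **45**, 501–555 (1998).

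# SUPPLEMENTARY MATERIAL

## The challenge of forgetting

A one-player game shows how CFR fails. Chance draws independent uniform signs $i,j\in\{\pm1\}$. The player sees $i$ and announces a sign $a_1$, then sees $j$ and announces a sign $a_2$. The payoff is $a_1a_2(0.9\,ij+0.1)$. The second-round bucket records $(j,a_1)$ and forgets $i$.

The abstract strategy $a_1=i$, $a_2=j$ earns $0.9$. CFR, however, adds the counterfactual values for the two values of $i$, and the terms containing $ij$ cancel. On every iteration, action $a_2$ has total counterfactual value $0.05\,a_1a_2$ in its bucket. From the second iteration onward, CFR plays $a_2=a_1$ and earns $0.1$.

## Notation and background

A *sequence* $s=(I,a)$ is an information set of the learner together with an action there. The *plan* $x_\sigma(s)$ of a behavioral strategy $\sigma$ is the product of its probabilities along the learner's path, including $(I,a)$. By perfect recall, the plan and the labels $\alpha(s),\beta(s)$ are well defined, and the learner knows the labels when it acts.

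We treat red and blue labels as disjoint, including the two empty lists. We pad their union to a set $V$ of size $W\ge2$. For an abstract strategy $\sigma$, let $f(v)\in[0,1]$ be the product of its probabilities over the list $v$. Then

$$x_\sigma(s)=f(\alpha(s))\,f(\beta(s)).\tag{S1}$$

An *edge* $e=(h,a)$ is a node of the learner in the tree of a deal, together with an action. It inherits the labels and plan value of its sequence. Each deal has at most $M$ edges. Let $\mu(s)$ be the expected number of edges with sequence $s$, and put $\|z\|_\mu=\sum_s\mu(s)|z(s)|$. Then $\sum_s\mu(s)\le M$.

Fix a deal $\omega$ and behavioral strategies $\sigma,\tau$. Let $u_\omega(h)$ be the expected payoff from node $h$ in that deal, and let $\pi_\tau(h)$ be the product of the opponent's probabilities above $h$. The *local regret* is

$$r(h,a)=\pi_\tau(h)\big(u_\omega(ha)-u_\omega(h)\big)\in[-2,2].$$

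It satisfies $\sum_a\sigma(h,a)\,r(h,a)=0$ at every node of the learner.

The strategy *induced* by a real function $z$ on sequences plays in proportion to $z_+=\max(z,0)$ at each information set. It plays uniformly if no action there has a positive score. The local regrets of an induced strategy satisfy

$$\sum_a z_+(h,a)\,r(h,a)=0.\tag{S2}$$

The first part of the next lemma is the standard regret decomposition behind CFR.

**Lemma 1.** *Let $r$ be the local regrets of $(\sigma,\tau)$. For every strategy $\sigma'$,*

$$u(\sigma',\tau)-u(\sigma,\tau)=\mathbb E_\omega\sum_e x_{\sigma'}(e)\,r(e).$$

*If $\sigma$ is induced by $z$, this difference is at most $2\|x_{\sigma'}-z\|_\mu$.*

*Proof.* Play $(\sigma',\tau)$ in the deal $\omega$ and add up the changes in $u_\omega$ along the path. The sum is the final payoff minus the value of $(\sigma,\tau)$ in that deal. Chance nodes have one child, and opponent nodes contribute zero in expectation. The edge $(h,a)$ is taken with probability $x_{\sigma'}(h,a)\pi_\tau(h)$. This proves the identity.

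By (S2), we may replace $x_{\sigma'}$ in it by $x_{\sigma'}-z_+$. Since $x_{\sigma'}\ge0$, we have $|x_{\sigma'}-z_+|\le|x_{\sigma'}-z|$, which gives the bound. □

We write $|y|$ for Euclidean length, $\|A\|$ for the spectral norm, and $\langle A,B\rangle=\operatorname{tr}A^\top B$. For symmetric $S$ and even $p$, the Schatten norm is $\|S\|_p=(\operatorname{tr}S^p)^{1/p}$. We need its standard smoothness property.

**Lemma 2.** *For symmetric $S,G$ and even $p\ge2$,*

$$\|S+G\|_p^2\le\|S\|_p^2+\frac{2\langle S^{p-1},G\rangle}{\|S\|_p^{p-2}}+(p-1)\|G\|_p^2,$$

*where the middle term is zero if $S=0$.*

*Proof.* Let $X=S+\theta G$ and $F(\theta)=\operatorname{tr}X^p$. If $X=0$ for some $\theta$, then $S$ is a multiple of $G$ and the claim is immediate. Otherwise $F>0$, and Hölder's inequality for Schatten norms gives

$$F''=p\sum_{j=0}^{p-2}\operatorname{tr}\big(X^jGX^{p-2-j}G\big)\le p(p-1)\|X\|_p^{p-2}\|G\|_p^2 .$$

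Since $2/p\le1$, we get $(F^{2/p})''\le\frac2pF^{2/p-1}F''\le2(p-1)\|G\|_p^2$. Taylor's theorem on $[0,1]$ finishes the proof. □

## Further details of the algorithm

The parameters are as follows.

- $q=\lceil\ln W\rceil$ and $p=2q+2$, so that $W^{1/p}\le2$.
- $\gamma$ is the largest integer power of 2 that is at most $\varepsilon/(300M)$.
- $T=\lceil p/\gamma^2\rceil$ and $k=\lceil12\gamma^{-2}\ln(12TW^2/\delta)\rceil$.
- $m$ is the least power of 2 that is at least $4W\ln(3(T+1)W/\delta)$.

A *batch* consists of $m$ fresh independent deals. Let $n_t(v)$ be the number of edges with label $v$ in batch $t$, divided by $m$.

**Algorithm 1. Spectral regret matching**

Draw batch 0. For each label $v$, let $d_v$ be the least integer power of 4 that is at least $n_0(v)+M/W$. Let $S_0$ be the $W\times W$ zero matrix. For $t=1,\dots,T$:

1. Draw a $W\times k$ matrix $\Xi$ of independent uniform signs. Compute $U=S_{t-1}^{q+1}\Xi$ and $U'=S_{t-1}^{q}\Xi$ by repeated sparse multiplication.
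2. Give a sequence $s$ with labels $\alpha,\beta$ the score
$$z_t(s)=\frac{\langle U_\alpha,U'_\beta\rangle}{k\sqrt{d_\alpha d_\beta}},$$
where subscripts select rows. Let $\sigma_t$ be the induced strategy, stored as $(U,U')$.
3. Once $\tau_t$ is chosen, draw batch $t$ and compute the local regret $r(e)$ of each edge.
4. If $z_t(e)>0$, take $r(e)$. Otherwise take $\max(r(e),0)$. Round the result down to a multiple of $\gamma$ and call it $\tilde r(e)$.
5. Starting from $G_t=0$, add $\tilde r(e)/(m\sqrt{d_\alpha d_\beta})$ to entries $(\alpha,\beta)$ and $(\beta,\alpha)$ of $G_t$ for each edge $e$. Set $S_t=S_{t-1}+G_t$.

## Proof of Theorem 1

Each edge has two labels, so

$$\sum_v d_v\le4(2M+M)=12M.\tag{S3}$$

Step 4 ensures that

$$|\tilde r|\le2,\qquad \tilde r\ge r-\gamma,\qquad \sum_a z_t(h,a)\,\tilde r(h,a)\le0 .\tag{S4}$$

For the last inequality, actions with positive score have $\tilde r\le r$, so together they contribute at most zero by (S2). All other actions have $z_t\le0\le\tilde r$.

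In sums over edges below, $\alpha$ and $\beta$ denote the labels of the edge.

### Three likely events

*Counts.* The first event is that $n_t(v)\le4d_v$ for all $t\ge1$ and all $v$.

Let $\bar n(v)$ be the expected count of $v$ in one deal. A deal's count lies in $[0,M]$. If $\bar n(v)\le2M/W$, then $\bar n(v)\le2d_v$ automatically. Otherwise, the Chernoff bound gives $n_0(v)\ge\bar n(v)/2$ except with probability $e^{-m/(4W)}$, and again $\bar n(v)\le2d_v$. Given that inequality, the upper Chernoff bound gives

$$\Pr[n_t(v)>4d_v]\le e^{-2md_v/(3M)}\le e^{-m/(4W)}.$$

The total failure probability is at most $(T+1)We^{-m/(4W)}\le\delta/3$.

*Projections.* At iteration $t$, write $S=S_{t-1}$. Let $A_v$ and $B_v$ be the lengths of row $v$ of $S^{q+1}$ and $S^q$, respectively. The second event is that, for all $t,\alpha,\beta$,

$$\left|\tfrac1k\langle U_\alpha,U'_\beta\rangle-(S^{p-1})_{\alpha\beta}\right|\le\gamma A_\alpha B_\beta .\tag{S5}$$

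For a fixed vector $w$ and $\gamma\le 1$, the quantity $|\Xi^\top w|^2/k$ lies in $(1\pm\gamma)|w|^2$ except with probability $2e^{-k\gamma^2/12}$ (*27*). Apply this to the sum and the difference of the two rows, each first scaled to unit length. Polarization then gives (S5), and a zero row causes no error. The total failure probability is at most $4TW^2e^{-k\gamma^2/12}\le\delta/3$.

*Sampling error.* For $f\in[0,1]^V$, define

$$\hat\rho(f)=\sum_{t=1}^T\frac1m\sum_{e\text{ in batch }t}f(\alpha)f(\beta)\,r(e).$$

Define $\rho(f)$ by replacing the contribution of each batch with its expectation given $(\sigma_t,\tau_t)$. The third event is that

$$\rho(f)-\hat\rho(f)\le4M\sqrt T\qquad\text{for all }f\in[0,1]^V.\tag{S6}$$

The left side is multilinear in $f$, so it suffices to consider $f\in\{0,1\}^V$. For each such $f$, it is a sum of $Tm$ martingale differences, each with conditional range at most $4M/m$. By the Azuma–Hoeffding inequality, it exceeds $4M\sqrt T$ with probability at most $e^{-2m}$. The total failure probability is at most $2^We^{-2m}\le\delta/3$.

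From now on, assume that all three events hold.

### The regret matrix stays small

Let $C_t$ be built like $G_t$, with 1 in place of $\tilde r(e)$. For any vector $y$,

$$|y^\top C_ty|\le\frac1m\sum_e\left(\frac{y_\alpha^2}{d_\alpha}+\frac{y_\beta^2}{d_\beta}\right)=\sum_v\frac{n_t(v)}{d_v}\,y_v^2\le4|y|^2 .$$

Thus $\|C_t\|\le4$. Since $|\tilde r|\le2$, the same calculation gives $\|G_t\|\le8$. Hence $\|G_t\|_p\le8W^{1/p}\le16$.

Put $\Phi_t=\|S_t\|_p$. The vectors of row lengths satisfy

$$|A|=\Phi_{t-1}^{q+1},\qquad |B|=\|S\|_{2q}^q\le W^{1/p}\Phi_{t-1}^q\le2\Phi_{t-1}^q .$$

By (S5) and then (S4),

$$\begin{aligned}
\langle S^{p-1},G_t\rangle
&=\frac2m\sum_e\tilde r(e)\,\frac{(S^{p-1})_{\alpha\beta}}{\sqrt{d_\alpha d_\beta}}\\
&\le\frac2m\sum_e\tilde r(e)\,z_t(e)+\frac{4\gamma}m\sum_e\frac{A_\alpha B_\beta}{\sqrt{d_\alpha d_\beta}}\\
&\le4\gamma\,A^\top C_tB\ \le\ 32\gamma\,\Phi_{t-1}^{p-1}.
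\end{aligned}$$

Lemma 2 now gives

$$\Phi_t^2\le\Phi_{t-1}^2+64\gamma\Phi_{t-1}+256p\le(\Phi_{t-1}+32\gamma)^2+256p .$$

By induction and the triangle inequality in the plane, $\Phi_t\le32\gamma t+16\sqrt{pt}$. Since $T\ge p/\gamma^2$,

$$\|S_T\|\le\Phi_T\le48\gamma T.\tag{S7}$$

### From the matrix to regret

Take any abstract strategy $\sigma$, with factors $f$ as in (S1). Put $y_v=f(v)\sqrt{d_v}$, so that $|y|^2\le12M$ by (S3). By (S4) and (S7),

$$\hat\rho(f)\le\tfrac12\,y^\top S_Ty+\gamma MT\le289\gamma MT .$$

Since $p\ge4$, we have $4M\sqrt T\le2\gamma MT$. Lemma 1 and (S6) therefore give

$$\sum_t\big(u(\sigma,\tau_t)-u(\sigma_t,\tau_t)\big)=\rho(f)\le291\gamma MT\le\varepsilon T .$$

### Cost

The algorithm draws $(T+1)m$ deals. Each $S_t$ has at most $2TmM$ nonzero entries. Step 1 takes $O(qkTmM)$ operations per iteration and dominates the other steps. The output consists of $2TkW$ numbers and the weights $d_v$.

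Because $\gamma$, $m$, and $\sqrt{d_v}$ are powers of 2, the entries of $S_t$ are dyadic rationals with $O(\log(WM/\varepsilon\delta))$ bits. The entries of $U$ and $U'$ have $O(q)$ times as many bits. Substituting the parameters gives the stated bounds. □

## Proof of Corollary 1

Let $u$ be the first player's payoff, and put $\bar u=\frac1T\sum_tu(\sigma_t,\tau_t)$. Let $\bar\tau$ be the uniform mixture of the $\tau_t$.

For (a), apply Theorem 1 to each player. For all abstract $\sigma$ and $\tau$, we get $u(\sigma,\bar\tau)\le\bar u+\varepsilon$ and $u(\bar\sigma,\tau)\ge\bar u-\varepsilon$. The agent's payoff averaged over seats is $\frac12\big(u(\bar\sigma,\tau)-u(\sigma,\bar\tau)\big)\ge-\varepsilon$.

For (b), let $\sigma$ be any mixture of abstract strategies. Since each $\tau_t$ is a best response,

$$\min_\tau u(\bar\sigma,\tau)\ge\bar u\ge u(\sigma,\bar\tau)-\varepsilon\ge\min_\tau u(\sigma,\tau)-\varepsilon .\qquad\square$$

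## Proof of Theorem 2

Best responses in an explicit game take polynomial time, so Corollary 1(b) covers even $R$. Now let $R=2j+1$ with $j\ge1$.

Use three colors: one for the first $j$ rounds, one for the next $j$, and one for the last round. Each sequence has three labels $(\alpha,\beta,\kappa)$. After padding, the first two label sets have size $D=MK^j\ge2$, and the third has size $\ell=MK\le D$.

### The relaxation

Let $\mathcal K$ be the set of arrays $z(\alpha,\beta,\kappa)$ for which there are vectors $g_\alpha,g_\beta,g_\kappa,w_{\alpha\beta},w_{\alpha\kappa},w_{\beta\kappa}$ of length at most 1 such that, for all labels,

$$z(\alpha,\beta,\kappa)=\langle w_{\alpha\beta},g_\kappa\rangle=\langle w_{\alpha\kappa},g_\beta\rangle=\langle w_{\beta\kappa},g_\alpha\rangle,$$

$$\langle w_{\alpha\beta},w_{\alpha'\beta'}\rangle=\langle w_{\alpha\beta'},w_{\alpha'\beta}\rangle.\tag{S8}$$

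These are linear conditions on a Gram matrix, so $\mathcal K$ is convex. The plan of an abstract strategy has the form $f(\alpha)f(\beta)f(\kappa)$. It lies in $\mathcal K$, as witnessed by the scalars $g_v=f(v)$ and $w_{vv'}=f(v)f(v')$. So do the plans of mixtures.

Below, the $\xi_i$ are independent uniform signs.

**Lemma 3.** *Let $A_i$ be matrices of a common shape, with $n$ rows and columns in total. Suppose $\sum_iA_iA_i^\top\preceq\Lambda_1$ and $\sum_iA_i^\top A_i\preceq\Lambda_2$, where $\Lambda_1,\Lambda_2$ are diagonal with trace at most $\lambda>0$. Then*

$$\mathbb E\sup\sum_i\xi_i\sum_{v,v'}A_i(v,v')\langle y_v,y'_{v'}\rangle\le\sqrt{8\lambda n\ln n},$$

*where the supremum is over vectors $y_v,y'_{v'}$ of length at most 1.*

*Proof.* Put $P_1=\Lambda_1+(\lambda/n)I$, $P_2=\Lambda_2+(\lambda/n)I$, and $B_i=P_1^{-1/2}A_iP_2^{-1/2}$. The supremum is at most

$$\sqrt{\operatorname{tr}P_1\operatorname{tr}P_2}\ \Big\|\sum_i\xi_iB_i\Big\|\le2\lambda\Big\|\sum_i\xi_iB_i\Big\| .$$

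Since $P_2^{-1}\preceq(n/\lambda)I$, we have $\sum_iB_iB_i^\top\preceq(n/\lambda)I$. The same bound holds for $\sum_iB_i^\top B_i$. When both sums have norm at most $s^2$, the matrix Khintchine inequality gives $\mathbb E\|\sum_i\xi_iB_i\|\le s\sqrt{2\ln n}$ (*28*). Take $s^2=n/\lambda$. □

**Lemma 4.** *Let $\theta\in(0,1]$, $L=\ln(2D^2)$, and $m\ge D\sqrt\ell\,L/\theta^3$. For any $m$ triples $(\alpha_i,\beta_i,\kappa_i)$, with repetitions allowed,*

$$\mathbb E\sup_{z\in\mathcal K}\sum_{i=1}^m\xi_i\,z(\alpha_i,\beta_i,\kappa_i)\le13\,\theta m .$$

*Proof.* Put $\Delta=L/\theta^2$. Call a pair $(\alpha,\kappa)$ or $(\beta,\kappa)$ *heavy* if it occurs in more than $\Delta$ of the triples. We divide the triples into three groups and bound each supremum separately.

The first group consists of the triples whose pair $(\alpha,\kappa)$ is heavy. Use $z=\langle w_{\alpha\kappa},g_\beta\rangle$. Apply Lemma 3 with rows indexed by heavy pairs, columns indexed by $\beta$, and a single entry 1 in each $A_i$. We may take $\lambda=m$, and $n\le\min(m/\Delta+D,\,2D^2)$. This group contributes at most

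$$\sqrt{8m(m/\Delta+D)L}\le4\theta m .$$

The second group consists of the remaining triples whose pair $(\beta,\kappa)$ is heavy. It contributes at most $4\theta m$ in the same way.

In the third group, neither pair is heavy. Let $J_\kappa$ be the set of its indices with $\kappa_i=\kappa$, and put $m_\kappa=|J_\kappa|$. We omit empty sets $J_\kappa$. The supremum for this group is at most

$$Y=\sup\sum_\kappa\Big|\sum_{i\in J_\kappa}\xi_iw_{\alpha_i\beta_i}\Big| .$$

The Cauchy–Schwarz inequality and (S8) give $Y^2\le m(\ell+H)$, where

$$H=\sup\sum_\kappa\frac1{m_\kappa}\sum_{\substack{i,i'\in J_\kappa\\ i\ne i'}}\xi_i\xi_{i'}\langle w_{\alpha_i\beta_{i'}},w_{\alpha_{i'}\beta_i}\rangle .$$

Put each index in a random set $F$ independently with probability $1/2$. An ordered pair of distinct indices has $i\in F$ and $i'\notin F$ with probability $1/4$. By Jensen's inequality, $\mathbb EH$ is at most four times the expected supremum of the sum restricted to such pairs.

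Fix $F$ and the signs outside it. For $i\in F\cap J_\kappa$, define a $D^2\times D^2$ matrix $A_i$ as follows. For each $i'\in J_\kappa\setminus F$, add $\xi_{i'}/m_\kappa$ to the entry in row $(\alpha_i,\beta_{i'})$ and column $(\alpha_{i'},\beta_i)$. Because no pair is heavy, every row and column of $A_i$ has absolute sum at most $\Delta/m_\kappa$. The whole matrix has absolute sum at most 1.

For any matrix $A$ and vector $y$, Cauchy–Schwarz gives

$$|A^\top y|^2\le\Big(\max_{v'}\sum_v|A(v,v')|\Big)\sum_vy_v^2\sum_{v'}|A(v,v')| .$$

So $A_iA_i^\top$ is dominated by a diagonal matrix of trace at most $\Delta/m_\kappa$, and likewise $A_i^\top A_i$. Summing over $i$, Lemma 3 applies with $\lambda=\Delta\ell$ and $n=2D^2$. Therefore

$$\mathbb EH\le16D\sqrt{\Delta\ell L}\le16\theta^2m .$$

Also $\ell\le\theta^2m$, so $\mathbb EY\le\sqrt{17}\,\theta m\le5\theta m$. Adding the three groups proves the lemma. □

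### Encoding and decoding

Let $\mathrm{OPT}$ be the largest payoff guaranteed by a mixture of abstract strategies. Set $\theta=\varepsilon/(163M)$, and let $m$ be the least integer allowed by Lemma 4. We view each $z\in\mathcal K$ as a function on sequences through their labels.

The encoder maximizes the concave function

$$\min_\tau u(x,\tau)-2\|x-z\|_\mu\tag{S9}$$

over full-game plans $x$ and arrays $z\in\mathcal K$, to within $\theta$. The maximum is at least $\mathrm{OPT}$, because $x$ and $z$ may both be the plan of the best mixture.

The ellipsoid method does this in polynomial time (*29*). The objective can be evaluated with one best response. The Gram matrices have order $O(D^2)$ and bounded entries. Their nontrivial equality constraints only equate off-diagonal entries, so $I/2$ is a relative interior point. The uniform strategy gives a relative interior point of the plan polytope. Mixing slightly with these points makes an approximate solution exactly feasible.

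The encoder then draws $m$ sequences independently from the distribution $\nu$ proportional to $\mu$. It stores their label triples, their values under $z$ rounded to within $\theta$, and the betting tree. Since $D\sqrt\ell=M^{3/2}K^{R/2}$, this string has the claimed length.

The decoder deterministically finds $z'\in\mathcal K$ whose mean absolute error on the stored values is within $\theta$ of the minimum. It plays the strategy induced by $z'$. This takes time polynomial in $D$ and $1/\theta$. The array $z$ itself has error at most $\theta$, so the sample mean of $|z'-z|$ is at most $3\theta$.

It remains to pass from the sample to $\nu$. By symmetrization and contraction (*30*), the expected supremum of the true mean minus the sample mean of a 1-Lipschitz loss is at most $2/m$ times the expected supremum in Lemma 4. Thus

$$\mathbb E\sup_{z''\in\mathcal K}\Big(\mathbb E_\nu|z''-z|-\text{sample mean of }|z''-z|\Big)\le26\theta .$$

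The supremum is nonnegative, as $z''=z$ shows. By Markov's inequality, it is at most $78\theta$ with probability at least $2/3$. In that event, $\|z'-z\|_\mu\le81M\theta$.

By Lemma 1 and the choice of $(x,z)$ in (S9), the decoded strategy guarantees at least

$$\min_\tau u(x,\tau)-2\|x-z\|_\mu-162M\theta\ \ge\ \mathrm{OPT}-\theta-162M\theta\ \ge\ \mathrm{OPT}-\varepsilon .\qquad\square$$

## Proof of Theorem 3

Suppose such an algorithm exists. We may assume $c<1$. Put $\eta=(1-\varepsilon)/4$, and take a system of $m=\lceil K^{R/2-c/2}\rceil$ equations in $K$ variables.

Build the following game. Chance selects an equation uniformly. In round $j$, the first player sees the index of its $j$th variable and publicly announces a sign $a_j$. The payoff is $b\prod_ja_j$, where $b$ is the right-hand side of the equation. The second player has no choices. The class in round $j$ is the index just shown. This is an $R$-round card abstraction with $M=O(2^R)$, and the game has polynomial size.

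Suppose an assignment satisfies a $1-\eta$ fraction of the equations. Announcing its values is an abstract strategy with payoff at least $1-2\eta$. So, with probability at least $2/3$, the algorithm outputs a blueprint with payoff at least $1-2\eta-\varepsilon=2\eta$.

Now suppose the system is random, and condition on its variable tuples. Fix a string $w$. Let $\phi_i(w)\in[-1,1]$ be the expected product of the decoder's announcements on the tuple of equation $i$. This number does not depend on the right-hand sides. The payoff of $w$ is $\frac1m\sum_ib_i\phi_i(w)$, so Hoeffding's inequality gives

$$\Pr[\text{payoff of }w\ge\eta]\le e^{-\eta^2m/2}.\tag{S10}$$

There are $2^{o(m)}$ strings of length $O(K^{R/2-c})$. With probability $1-o(1)$, all of them have payoff below $\eta$.

To distinguish the two cases, run the algorithm twice and discard any output that is too long. Estimate each remaining payoff by simulation, to within $\eta/3$ with probability $1-o(1)$. Accept if some estimate exceeds $3\eta/2$. This polynomial-time test accepts each nearly satisfiable system with probability at least $8/9-o(1)$, and rejects a random system with probability $1-o(1)$. That contradicts the conjecture. □

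For the unconditional bound when $R=2$, show the player a uniform class $i\in\{1,\dots,K\}$ in the first round and pay $b_ia_1$, where the $b_i$ are random signs. An abstract strategy earns 1. As in (S10), a fixed string earns at least $1-\varepsilon$ with probability at most $e^{-(1-\varepsilon)^2K/2}$. So some choice of signs requires a blueprint of $\Omega(K)$ bits.

## Proof of Proposition 1

For every $\eta>0$, there is a constant answer alphabet for which it is NP-hard to distinguish two-prover one-round games of value 1 from those of value at most $\eta$ (*31*). Take $\eta=(1-\varepsilon)/2$.

Let one player answer the two questions in turn, with payoff 1 if the verifier accepts and 0 otherwise. The opponent has no choices. Let each bucket record only the turn and the current question. This abstraction forgets once, $M$ is constant, and its abstract strategies are exactly the strategies of two independent provers.

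If the value is 1, a mixture within $\varepsilon$ of the best earns at least $1-\varepsilon>\eta$. If the value is at most $\eta$, every mixture earns at most $\eta$. Evaluating the output therefore distinguishes the two cases. □
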